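\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\tp}{\tau^{P}}
\newcommand{\FE}{\mathcal F}

\begin{document}

\title{\bf Decomposing the Poisson Gravity Regression under Staggered Adoption: Sharp Domestic-Trade Thresholds for Symmetric Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gravity regression with pair, exporter-year and importer-year fixed effects is a triple-differences regression, and it is usually estimated by Poisson pseudo-maximum likelihood (PPML). This paper decomposes the PPML estimand exactly and determines how much domestic trade rules out a wrong sign. The setting is a complete panel that includes domestic sales, with a reciprocal, staggered agreement as the only regressor. Suppose that expected flows are symmetric and that effects vary across pairs but not over time. Then the estimand is a convex average of the effects whenever all expected and fitted domestic shares are at least $3/4$, for any number of countries and periods. Below $3/4$ it can be negative although every effect is positive. With two periods the threshold is $\sqrt2-1$. If effects also vary over time it is $2/(2+\pi)$, where $\pi$ is a lower bound on each pair's pre-adoption share of trade and shares refer to the logarithmic mean of expected and fitted flows. Each threshold is sharp. For lower domestic shares and for asymmetric flows, the paper bounds the distance between the estimand and a trade-weighted average effect.
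\end{abstract}

\section{Introduction}

A standard way to measure the effect of a trade agreement is to regress bilateral flows on an agreement indicator and on pair, exporter-year and importer-year fixed effects. Strezhnev (2023) pointed out that this is a triple-differences regression, and decomposed its least-squares version into $2\times2\times2$ comparisons. Many of them use treated observations as placebos. The coefficient therefore need not be an average of treatment effects, even if all agreements start on the same date. The concern is a practical one, since estimated effects differ widely between pairs covered by the same agreement (Baier, Yotov and Zylkin, 2019).

Current practice departs from that regression in two ways. Following Santos Silva and Tenreyro (2006), the model is fitted by PPML. Increasingly, the sample also includes each country's sales to itself (Yotov, 2022). Strezhnev left the decomposition of PPML open and expected that changing the estimator would not by itself remove the invalid comparisons. This leaves a basic question about the regression that trade researchers run: if an agreement has a positive direct effect on every pair that signs it, is the coefficient positive?

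This paper shows that the answer depends on how open the economies are. The change of estimator alone does not suffice, as Section \ref{sec:application} confirms. But PPML weights observations by their size, and domestic sales are large and never treated. Together the two departures can remove negative weights altogether.

The main result, Theorem \ref{thm:main}, gives the exact worst-case thresholds. It concerns a complete panel with symmetric expected flows and no other regressors. When each pair has its own time-constant effect, expected and fitted domestic shares of $3/4$ guarantee a convex average, and no smaller number does. The guarantee holds for effects of any size and for every trade network and adoption schedule. It requires no never-treated pair of distinct countries. The theorem also gives the sharp thresholds for time-varying effects and for two-period panels. Theorem \ref{thm:primitive} removes the condition on fitted values at the cost of raising $3/4$ to $9/11$. Theorem \ref{thm:bound} covers lower domestic shares and asymmetric flows. For example, with symmetric flows and expected and fitted domestic shares of one half, the negative weights on pairs total at most $0.031$.

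The work builds on the literature on negative weights (de Chaisemartin and D'Haultf\oe uille, 2020; Goodman-Bacon, 2021; Borusyak, Jaravel and Spiess, 2024) and on triple differences (Olden and M\o en, 2022; Ortiz-Villavicencio and Sant'Anna, 2025). Hsieh (2026) decomposes the linear triple-differences event study. The closest results for PPML are those of Breinlich, Novy and Santos Silva (2024), who interpret aggregate gravity estimates as averages of sectoral elasticities, and Munroe, Newton and Shah (2026), who decompose the PPML limit and obtain positive weights when the controls are saturated. Gravity fixed effects are not saturated. A treated pair changes the fitted terms of its two countries, then those of their partners, and so on through the network. Controlling this propagation is the main task here. Wooldridge (2023) and Nagengast and Yotov (2025) allow the Poisson coefficient to vary by cohort and period, which does not address differences between pairs in the same cohort.

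Section \ref{sec:definition} defines the estimand. Section \ref{sec:decomposition} states the decomposition and the thresholds. Section \ref{sec:application} works through a stylized multilateral agreement and shows that neither domestic sales nor symmetry can simply be dropped. Section \ref{sec:discussion} concludes, and the proofs are in the Appendix.

\section{Defining the Poisson triple-differences estimand}\label{sec:definition}

There are $n$ countries and $T$ periods. Let $Y_{srt}\ge0$ be the sales of sender $s$ to receiver $r$ in period $t$, and let $D_{srt}\in\{0,1\}$ indicate an agreement between them. The sample contains all $n^2T$ cells, including the domestic cells $s=r$. Treatment is held fixed, and $\mu_{srt}=\mathbb E[Y_{srt}]>0$ is the expected flow. Realized flows may be zero. A \emph{pair} is an unordered pair of distinct countries.

\begin{assumption}\label{a:adopt} Reciprocal staggered adoption

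$D_{srt}=D_{rst}$, $D_{sst}=0$, $D_{sr1}=0$, and $D_{srt}$ is nondecreasing in $t$. At least one pair adopts.
\end{assumption}

\begin{assumption}\label{a:gravity} Gravity with heterogeneous effects
\[
\log\mu_{srt}=\alpha_{sr}+\gamma_{st}+\delta_{rt}+\tau_{srt}D_{srt},\qquad \tau_{srt}=\tau_{rst}.
\]
\end{assumption}

Assumption \ref{a:gravity} is a multiplicative, cell-level form of the assumption that violations of parallel trends are constant across strata. The terms $\gamma_{st}$ and $\delta_{rt}$ may depend on every agreement in force, as multilateral resistance does. Thus $\tau_{srt}$ is the direct effect of the agreement.

Write $\FE$ for the linear space of arrays of the form $\alpha_{sr}+\gamma_{st}+\delta_{rt}$. For every $a\in\FE$,
\begin{equation}\label{eq:cancel}
a_{srt}+a_{rst}-a_{sst}-a_{rrt}\quad\text{does not depend on }t.
\end{equation}
This is the idea behind the index of Head and Ries (2001),
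\[
z_{srt}=\tfrac12\log\frac{\mu_{srt}\,\mu_{rst}}{\mu_{sst}\,\mu_{rrt}} .
\]
The change $z_{srt}-z_{sru}$ is one half of a $2\times2\times2$ triple difference, with senders $\{s,r\}$, receivers $\{s,r\}$ and periods $\{u,t\}$. Under Assumptions \ref{a:adopt} and \ref{a:gravity},
\begin{equation}\label{eq:id}
z_{srt}-z_{sru}=\tau_{srt}D_{srt}-\tau_{sru}D_{sru}.
\end{equation}
Every effect is therefore identified. The question is how the regression combines them.

\begin{definition} The PPML estimand

The fitted flows $\mu^*$ and the coefficient $\tp$ maximize $\sum_{s,r,t}(\mu_{srt}\log\mu^*_{srt}-\mu^*_{srt})$ subject to $\log\mu^*-\tp D\in\FE$.
\end{definition}

The objective is strictly concave in $\log\mu^*$ and tends to $-\infty$ at infinity, so $\mu^*$ exists and is unique. It is continuous in $\mu$ by the implicit function theorem. The coefficient is unique because $D\notin\FE$ by \eqref{eq:cancel}. This paper studies the population quantity $\tp$; see Weidner and Zylkin (2021) for the sampling theory of three-way PPML.

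The thresholds use one further assumption.

\begin{assumption}\label{a:sym} Symmetric flows

$\mu_{srt}=\mu_{rst}$ for all $s,r,t$.
\end{assumption}

It holds in the model of Anderson and van Wincoop (2003) with symmetric trade costs and balanced trade. It does not restrict the sizes of countries or their growth.

\begin{definition} Domestic and pre-adoption shares

For a positive array $a$, let $\bar a_{srt}=(a_{srt}+a_{rst})/2$. The domestic share of country $s$ in period $t$ is $a_{sst}/\sum_r\bar a_{srt}$. The pre-adoption share of a pair is $\sum_t(1-D_{srt})\bar a_{srt}\big/\sum_t\bar a_{srt}$.
\end{definition}

Throughout, $\lambda\in(0,1)$ denotes a lower bound on domestic shares. Equivalently, foreign trade is at most $\rho=(1-\lambda)/\lambda$ times domestic sales.

\section{Decomposing the Poisson gravity regression}\label{sec:decomposition}

The first step replaces PPML by a linear regression without approximation. Define the \emph{effective flow} as the logarithmic mean of the expected and fitted flows,
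\[
\omega_{srt}=\int_0^1\mu_{srt}^{\,y}\,(\mu^*_{srt})^{1-y}\,dy ,
\]
so that $\mu-\mu^*=\omega(\log\mu-\log\mu^*)$. This device comes from index number theory (Sato, 1976; Vartia, 1976). Let $\tilde D$ be the residual from the $\omega$-weighted regression of $D$ on the fixed effects.

\begin{lemma}\label{lem:wls}
Under Assumption \ref{a:adopt},
\[
\tp=\frac{\sum_{s,r,t}\omega_{srt}\tilde D_{srt}\log\mu_{srt}}{\sum_{s,r,t}\omega_{srt}\tilde D_{srt}D_{srt}} ,
\]
and the denominator, denoted $2\Omega$, is positive. If Assumption \ref{a:gravity} also holds, then
\[
\tp=\sum_{s<r}\ \sum_{t:D_{srt}=1}w_{srt}\tau_{srt},\qquad
w_{srt}=\frac{\omega_{srt}\tilde D_{srt}+\omega_{rst}\tilde D_{rst}}{2\Omega},
\]
and these weights sum to one. If all domestic shares of $\mu$ and of $\mu^*$ are at least $\lambda$, so are those of $\omega$.
\end{lemma}

Call $w_{sr}=\sum_tD_{srt}w_{srt}$ the \emph{pair weight}. Because the model is nonlinear, the weights depend on the effects through $\omega$. Under symmetry the formula can be written in terms of triple differences.

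\begin{theorem} Poisson triple-differences decomposition\label{thm:decomp}

Suppose Assumptions \ref{a:adopt} and \ref{a:sym} hold. Let $x_{st}=-\tilde D_{sst}$ and $q_{srt}=\omega_{srt}/\sum_u\omega_{sru}$, and put
\[
\kappa^{tu}_{sr}=(D_{srt}-D_{sru})-\tfrac12(x_{st}-x_{su})-\tfrac12(x_{rt}-x_{ru}).
\]
Then
\[
\tp=\sum_{s<r}\sum_{u<t}W^{tu}_{sr}\,(z_{srt}-z_{sru}),\qquad W^{tu}_{sr}=\Omega^{-1}\omega_{srt}\,q_{sru}\,\kappa^{tu}_{sr}.
\]
The weights on the comparisons of a pair that straddle its adoption date sum to $w_{sr}$. The country terms satisfy
\begin{equation}\label{eq:system}
x_{st}=\sum_{r\ne s}\frac{\omega_{srt}}{\omega_{sst}}\tilde D_{srt},\qquad
\tilde D_{srt}=\sum_u q_{sru}\,\kappa^{tu}_{sr}.
\end{equation}
\end{theorem}

Under Assumption \ref{a:gravity} there are three kinds of comparison, by \eqref{eq:id}. One that straddles adoption equals a treatment effect. One between two untreated periods equals zero. One between two treated periods equals a change in the pair's effect, and vanishes if that effect is constant.

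The sign of each weight is the sign of $\kappa$, which has an economic meaning. PPML matches the total exports and imports of each country in each period (Fally, 2015), as well as the total of each bilateral flow over time. Suppose that the flows $\omega$ are multiplied by $e^{\varepsilon D}$ and the fixed effects adjust to restore these totals. The derivative of log trade at $\varepsilon=0$ is then $\tilde D$. A pair receives negative weight exactly when deepening all agreements would reduce its post-adoption trade in this sense. Domestic sales absorb part of each adjustment and so limit such diversion.

\begin{theorem} Sharp thresholds\label{thm:main}

Suppose Assumptions \ref{a:adopt}--\ref{a:sym} hold. Let all domestic shares of $\omega$ be at least $\lambda$, and let all its pre-adoption shares be at least $\pi\in[0,1)$.
\begin{enumerate}
\item[(a)] If $\lambda\ge(3-\pi)/(4-\pi)$, and in particular if $\lambda\ge3/4$, every comparison that straddles adoption has nonnegative weight. Hence, if effects are constant over time within pairs, $\tp$ is a convex average of them.
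\item[(b)] If $\lambda\ge2/(2+\pi)$, then $w_{srt}\ge0$ in every treated cell. Hence $\tp$ is a convex average of the effects, however they vary across pairs and periods.
\item[(c)] If $T=2$ and $\lambda\ge\sqrt2-1$, the conclusion of (b) holds.
\end{enumerate}
The thresholds in (a) and (b) are sharp for every $\pi$, and the threshold in (c) is sharp for $\pi=0$. That is, for any smaller $\lambda$ there is a panel satisfying Assumptions \ref{a:adopt}--\ref{a:sym} in which $\mu$, $\mu^*$ and $\omega$ all meet both share conditions, every effect is strictly positive, and $\tp<0$. For (a) its effects are constant over time, and for (c) it has two periods.
\end{theorem}

The number $3/4$ arises as follows. Partners that have just adopted can raise $x_{st}$ by up to $\rho$, and partners that have yet to adopt can lower it by up to $\rho$. Movements in the partners' own terms feed back with a further factor $\rho$. The range of $x_{st}$ over time is thus at most $2\rho+2\rho^2+\cdots$. This equals the direct contribution to $\kappa$, namely one, when $\rho=1/3$. The harder part of the proof is to approach all these bounds simultaneously with flows that obey the gravity equation and with treatments that never reverse.

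Part (b) addresses the problem usually associated with staggered adoption. If at least half of each pair's effective trade precedes its agreement, domestic shares of $4/5$ rule out negative weights under arbitrary dynamics. With no lower bound on pre-adoption shares, no domestic share below one does so.

By Lemma \ref{lem:wls}, the condition on $\lambda$ can be checked on the expected and fitted flows. The next result makes no reference to fitted flows.

\begin{theorem} A condition on expected flows alone\label{thm:primitive}

Suppose Assumptions \ref{a:adopt}--\ref{a:sym} hold and $\tau_{srt}=\tau_{sr}$. If all domestic shares of $\mu$ are at least $9/11$, then $\min\tau_{sr}\le\tp\le\max\tau_{sr}$, where the extremes are over pairs that adopt.
\end{theorem}

The constant $9/11$ is not claimed to be sharp. By Theorem \ref{thm:main}, the best constant lies between $3/4$ and $9/11$.

Some economies are more open than these thresholds allow, and actual flows are not symmetric. In that case the size of the problem can still be bounded. For a symmetric array $v$ that vanishes on domestic cells, define
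\[
\|v\|^2=\sum_{s<r}\ \min_{c\in\mathbb R}\sum_t2\bar\omega_{srt}(v_{srt}-c)^2 .
\]
Let $\pi_{sr}$ be the pre-adoption share of $\omega$. Let $\bar\tau$ be the average of the $\tau_{srt}$ over treated cells, with positive weights proportional to $\bar\omega_{srt}\pi_{sr}$. Measure heterogeneity by $\sigma=\|(\tau-\bar\tau)D\|/\|D\|$. When effects are constant over time, $\sigma$ is their standard deviation under the same weights.

\begin{theorem} Open economies and asymmetric flows\label{thm:bound}

Suppose Assumptions \ref{a:adopt} and \ref{a:gravity} hold, all domestic shares of $\omega$ are at least $\lambda$, and $|\omega_{srt}-\omega_{rst}|\le\beta(\omega_{srt}+\omega_{rst})$ in every cell, where $\beta<1$. Put $\ell=\{\rho+(1-\beta^2)^{-1}\}^{-1}$. Then
\[
|\tp-\bar\tau|\le\frac{1-\ell}{2\sqrt\ell}\,\sigma,\qquad
\sum_{s<r}\max(-w_{sr},0)\le\frac{(1-\sqrt\ell)^2}{4\sqrt\ell}.
\]
When $\beta=0$, so that $\ell=\lambda$, the constant in the first inequality is sharp.
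\end{theorem}

For example, let effective domestic shares be at least $3/4$, and let no effective flow exceed three times the reverse flow. Then $\ell=3/5$ and the negative pair weights total less than $0.017$. The proof uses the Kantorovich inequality, as in classical comparisons of ordinary and generalized least squares (Watson, 1955).

The first bound extends to several regressors $X$ that are symmetric and vanish on domestic cells. Examples are cohort-period indicators and the border-year indicators of Bergstrand, Larch and Yotov (2015). Suppose that $\log\mu-z\in\FE$, as is the case when terms in $X$ are added to Assumption \ref{a:gravity}. Let $b^P$ be the PPML coefficients and let $\bar b$ minimize $\|z-Xb\|$. With $\omega$ computed from this regression,
\begin{equation}\label{eq:several}
\|X(b^P-\bar b)\|\le\frac{1-\ell}{2\sqrt\ell}\,\|z-X\bar b\| .
\end{equation}
The benchmark $\bar b$ need not itself be a convex average once other regressors are included.

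\section{Application: A Stylized Multilateral Agreement}\label{sec:application}

Consider a hypothetical two-period version of the GATT/WTO design. Six countries lie on a ring, and trade between non-neighbors is small. Countries 1 to 4 become members in period 2, and a pair is treated when both of its countries are members. Unweighted least squares on log flows gives equal weight to all treated pairs, since the design is unchanged by permuting the members. PPML need not.

\begin{proposition} The roles of domestic sales and symmetry\label{prop:examples}

Let $T=2$ and let Assumptions \ref{a:adopt} and \ref{a:gravity} hold. In each limit below, the effects and the remaining flows are held fixed.
\begin{enumerate}
\item[(i)] In the ring design with symmetric flows, omit the domestic cells from the regression. As flows between non-neighbors tend to zero, $\tp\to\tau_{12}-\tau_{23}+\tau_{34}$.
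\item[(ii)] Take three countries with domestic sales of any size, and let all three pairs adopt. As the flows from 2 to 1, from 3 to 1 and from 3 to 2 tend to zero, $\tp\to\tau_{12}+\tau_{23}-\tau_{13}$.
\end{enumerate}
\end{proposition}

In (i), effects of $0.1$, $0.5$ and $0.1$ give a limiting coefficient of $-0.3$. Both examples have one cohort and one treated period. Interacting treatment with cohort and period therefore leaves the regression unchanged and does not repair it.

Now restore domestic sales to the ring. Let untreated flows be constant over time and equal between all neighbors, and give every country domestic share $\lambda$. As the effects and the non-neighbor flows tend to zero, the weights converge to
\begin{equation}\label{eq:ring}
w_{12}=w_{34}=\frac{\lambda^2+6\lambda+1}{3\lambda^2+20\lambda+1},\qquad
w_{23}=\frac{\lambda^2+8\lambda-1}{3\lambda^2+20\lambda+1}.
\end{equation}
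Table \ref{tab:ring} evaluates them. The negative weight disappears at $\lambda=\sqrt{17}-4\approx0.12$, well below the worst-case threshold of $\sqrt2-1\approx0.41$.

\begin{table}[ht]
\caption{Limiting PPML weights in the ring design}\label{tab:ring}
\centering
\begin{tabular}{l|ccccc}
Domestic share $\lambda$ & $\to0$ & $0.10$ & $0.25$ & $0.50$ & $0.75$\\ \hline
$w_{12}=w_{34}$ & $1$ & $0.531$ & $0.414$ & $0.362$ & $0.343$\\
$w_{23}$ & $-1$ & $-0.063$ & $0.172$ & $0.277$ & $0.314$
\end{tabular}
\end{table}

Part (ii) shows that no domestic share protects against arbitrary asymmetry. At the population level, reweighting restores the guarantee. Put $k_{srt}=(\mu_{srt}/\mu_{rst})^{1/2}$, and note that $\log k\in\FE$ under Assumptions \ref{a:adopt} and \ref{a:gravity}. The first-order conditions of PPML with observation weights $1/k_{srt}$ are then those of unweighted PPML for the array $\mu_{srt}/k_{srt}=(\mu_{srt}\mu_{rst})^{1/2}$. This array is symmetric and has the same effects, so Theorems \ref{thm:main} and \ref{thm:primitive} apply to it. In practice $k$ would have to be estimated.

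\section{Discussion}\label{sec:discussion}

Domestic sales are usually added to gravity regressions for consistency with trade theory. The results here give a second reason. Combined with Poisson weighting, they act as a large untreated placebo. With symmetric flows and no other regressors, sufficiently high domestic shares make the coefficient a convex average of the direct effects, and Theorem \ref{thm:main} states exactly how high they must be in the worst case.

A panel that fails a threshold need not have negative weights. The counterexamples for parts (a) and (b) use many periods and large changes in country sizes. For any given array of flows, Lemma \ref{lem:wls} yields the weights from one weighted regression.

Three questions remain open. The first is the best constant in Theorem \ref{thm:primitive}. The second is whether sign guarantees exist for specifications with border-year effects, for which only \eqref{eq:several} is proved here. The third is inference on the weights when the expected flows are estimated.

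\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, J. E., and van Wincoop, E. (2003). Gravity with gravitas. \emph{American Economic Review}, 93.

Baier, S. L., Yotov, Y. V., and Zylkin, T. (2019). On the widely differing effects of free trade agreements. \emph{Journal of International Economics}, 116.

Bergstrand, J. H., Larch, M., and Yotov, Y. V. (2015). Economic integration agreements, border effects, and distance elasticities in the gravity equation. \emph{European Economic Review}, 78.

Borusyak, K., Jaravel, X., and Spiess, J. (2024). Revisiting event-study designs. \emph{Review of Economic Studies}, 91.

Breinlich, H., Novy, D., and Santos Silva, J. M. C. (2024). Trade, gravity, and aggregation. \emph{Review of Economics and Statistics}, 106.

de Chaisemartin, C., and D'Haultf\oe uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review}, 110.

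Fally, T. (2015). Structural gravity and fixed effects. \emph{Journal of International Economics}, 97.

Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. \emph{Journal of Econometrics}, 225.

Head, K., and Ries, J. (2001). Increasing returns versus national product differentiation as an explanation for the pattern of U.S.--Canada trade. \emph{American Economic Review}, 91.

Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.

Ishimaru, S. (2021). What do we get from two-way fixed effects regressions? arXiv:2103.12374.

Munroe, E., Newton, A., and Shah, M. (2026). Aggregating heterogeneous elasticities. arXiv:2603.12536.

Nagengast, A. J., and Yotov, Y. V. (2025). Staggered difference-in-differences in gravity settings. \emph{American Economic Journal: Applied Economics}, 17.

Olden, A., and M\o en, J. (2022). The triple difference estimator. \emph{Econometrics Journal}, 25.

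Ortiz-Villavicencio, M., and Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

Santos Silva, J. M. C., and Tenreyro, S. (2006). The log of gravity. \emph{Review of Economics and Statistics}, 88.

Sato, K. (1976). The ideal log-change index number. \emph{Review of Economics and Statistics}, 58.

Strezhnev, A. (2023). Decomposing triple-differences regression under staggered adoption. arXiv:2307.02735.

Vartia, Y. O. (1976). Ideal log-change index numbers. \emph{Scandinavian Journal of Statistics}, 3.

Watson, G. S. (1955). Serial correlation in regression analysis. I. \emph{Biometrika}, 42.

Weidner, M., and Zylkin, T. (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics}, 132.

Wooldridge, J. M. (2023). Simple approaches to nonlinear difference-in-differences with panel data. \emph{Econometrics Journal}, 26.

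Yotov, Y. V. (2022). On the role of domestic trade flows for estimating the gravity model of trade. \emph{Contemporary Economic Policy}, 40.
\par}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:wls}}

The first-order conditions state that $\sum a(\mu-\mu^*)=0$ for every $a\in\FE+\mathbb RD$. Taking $a=\tilde D$ gives $\sum\omega\tilde D(\log\mu-\log\mu^*)=0$. The array $\omega\tilde D$ is orthogonal to $\FE$, and $\log\mu^*-\tp D\in\FE$. This gives the first formula. Its denominator equals $\sum\omega\tilde D^2$, which is positive because $D\notin\FE$. Substituting Assumption \ref{a:gravity} gives the second formula.

The logarithmic mean $\mathcal L(a,b)=\int_0^1a^yb^{1-y}dy$ is increasing, concave and homogeneous of degree one. It is therefore superadditive, and
\[
\sum_{r\ne s}\bar\omega_{srt}\le\mathcal L\Big(\sum_{r\ne s}\bar\mu_{srt},\sum_{r\ne s}\bar\mu^*_{srt}\Big)\le\mathcal L(\rho\mu_{sst},\rho\mu^*_{sst})=\rho\,\omega_{sst}.
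\]

\subsection{Proof of Theorem \ref{thm:decomp}}

Exchanging senders and receivers preserves $\mu$, $D$ and $\FE$. By uniqueness, $\mu^*$, $\omega$ and $\tilde D$ are symmetric. Applying \eqref{eq:cancel} to $D-\tilde D\in\FE$ gives
\[
\tilde D_{srt}-\tilde D_{sru}=\kappa^{tu}_{sr}.
\]
The normal equations $\sum_r\omega_{srt}\tilde D_{srt}=0$ and $\sum_uq_{sru}\tilde D_{sru}=0$ now give \eqref{eq:system}.

By symmetry $\log\mu_{srt}-z_{srt}=\frac12\log\mu_{sst}+\frac12\log\mu_{rrt}$, which lies in $\FE$, and $z_{sst}=0$. Lemma \ref{lem:wls} therefore gives $\Omega\tp=\sum_{s<r}\sum_t\omega_{srt}\tilde D_{srt}z_{srt}$. Since $\tilde D$ has weighted mean zero within a pair, the pairwise formula for a covariance (used for two-way regressions by Ishimaru, 2021) gives, for any vector $v$,
\[
\sum_t\omega_{srt}\tilde D_{srt}v_t=\sum_{u<t}\omega_{srt}q_{sru}\kappa^{tu}_{sr}(v_t-v_u).
\]
Taking $v_t=z_{srt}$ proves the decomposition. Taking $v_t=D_{srt}$ shows that the straddling weights sum to $w_{sr}$.

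\subsection{Proof of Theorem \ref{thm:main}: sufficiency}

\emph{Parts (a) and (b).} Let $R=\max_{s,t,u}(x_{st}-x_{su})$. For every pair and period,
\[
-(1-\pi)\le\sum_uq_{sru}(D_{srt}-D_{sru})\le1 .
\]
Fix $s$. If $t$ maximizes $x_{st}$, then $x_{st}-x_{su}\ge0$ for all $u$, so $\tilde D_{srt}\le1+R/2$ for every $r\ne s$. By \eqref{eq:system}, $\max_tx_{st}\le\rho(1+R/2)$. In the same way $\min_tx_{st}\ge-\rho(1-\pi+R/2)$. Hence $R\le\rho(2-\pi+R)$, and for $\rho<1$,
\begin{equation}\label{eq:range}
R\le R^*(\rho)\equiv\frac{\rho(2-\pi)}{1-\rho}.
\end{equation}

The condition in (a) is $\rho\le1/(3-\pi)$, which gives $R^*(\rho)\le1$. A straddling comparison then has $\kappa^{tu}_{sr}\ge1-R\ge0$. The condition in (b) is $\rho\le\pi/2$, which gives $R^*(\rho)\le\pi$. A treated cell then has $\tilde D_{srt}\ge\pi-R\ge0$.

\emph{Part (c).} Let $d_s=x_{s2}-x_{s1}$ and $H_{sr}=\omega_{sr1}\omega_{sr2}/(\omega_{sr1}+\omega_{sr2})$. For all $s$ and $r$, including $s=r$,
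\[
\omega_{sr2}\tilde D_{sr2}=H_{sr}\{D_{sr2}-(d_s+d_r)/2\}.
\]
These terms sum to zero over $r$. With $\rho_s=\sum_{r\ne s}H_{sr}/H_{ss}$, this reads
\begin{equation}\label{eq:two}
d_s=\frac{\rho_s}{2+\rho_s}\cdot\frac{\sum_{r\ne s}H_{sr}(2D_{sr2}-d_r)}{\sum_{r\ne s}H_{sr}}.
\end{equation}
The function $ab/(a+b)$ is increasing, concave and homogeneous of degree one, so $\rho_s\le\rho$ as in the proof of Lemma \ref{lem:wls}.

Put $\theta=\rho/(2+\rho)=(1-\lambda)/(1+\lambda)$, $M=\max_s\max(d_s,0)$ and $M'=\max_s\max(-d_s,0)$. By \eqref{eq:two}, $M\le\theta(2+M')$ and $M'\le\theta M$. Thus $M\le2\theta/(1-\theta^2)$. This bound is at most one exactly when $\theta\le\sqrt2-1$, that is, when $\lambda\ge\sqrt2-1$. Every treated cell then has nonnegative weight.

\subsection{Proof of Theorem \ref{thm:main}: sharpness}

\emph{Step 1: reduction to zero effects.} It suffices to find a symmetric panel with all effects zero, so that $\mu=\mu^*=\omega$, which meets the share conditions strictly and has a negative weight. For (a) this must be a pair weight.

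Given such a panel, choose strictly positive numbers $\xi_{srt}=\xi_{rst}$, constant over time for (a), whose weighted sum over treated cells is negative. Multiply the flows by $\exp(\varepsilon\xi_{srt}D_{srt})$. As $\varepsilon\downarrow0$, the arrays $\mu$, $\mu^*$, $\omega$ and the weights converge to those of the original panel. For small $\varepsilon>0$ the share conditions therefore hold, and $\tp<0$ by Lemma \ref{lem:wls}.

For (a) and (b), the hypothesis on $\lambda$ allows a choice of $0<\varrho<\min(\rho,1)$ with $R^*(\varrho)>1$ in case (a) and $R^*(\varrho)>\pi$ in case (b). Fix also $p,p_+,p_-\in(\pi,1)$, a number $\eta\in(0,1-p)$, and positive integers $J$ and $K$. These are chosen in Step 6.

\emph{Step 2: countries and dates.} The countries form two rooted trees, each of depth $K$. Dates are distinct real numbers, relabeled $1,\dots,T$ in increasing order at the end. Every country has three \emph{target} dates, each carrying a sign. The two roots share the targets $t_1<t_2<t_3$, with signs $-,+,-$. The roots adopt an agreement with each other at $t_2$.

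A country $s$ of depth less than $K$ is expanded as follows. Its targets have level $0$. For $j=0,\dots,J-1$ and each of its dates $t$ of level $j$, with sign $\varsigma$:
\begin{itemize}
\item Country $s$ creates two new dates $t^-<t<t^+$. For $s$ they have level $j+1$ and sign $\varsigma$.
\item Country $s$ receives a child $r$, said to be \emph{active} at $t$. The targets of $r$ are $t^-,t,t^+$, and for $r$ their signs are $\varsigma,-\varsigma,\varsigma$.
\item The pair $\{s,r\}$ adopts at $t$ if $\varsigma=+$, and at $t^+$ if $\varsigma=-$.
\item Set $k_{rt^-}=p_\varsigma$ and $k_{rt^+}=1-p_\varsigma$.
\end{itemize}
For the first root, set $k$ equal to $p$, $\eta$ and $1-p-\eta$ at $t_1$, $t_2$ and $t_3$. All remaining $k_{st}$ equal one. No other pair adopts.

\emph{Step 3: growth paths.} This step constructs numbers $h_s(u)$, for every country $s$ and date $u$, with two properties.
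\begin{enumerate}
\item[(H1)] If $r$ is the child of $s$ active at $t$, then $h_r-h_s$ is zero at $t$ and negative elsewhere. Moreover $h_r+h_s$ is maximized exactly at $t^-$ and $t^+$.
\item[(H2)] The sum of $h$ over the two roots is maximized exactly at $t_1,t_2,t_3$.
\end{enumerate}
Let $U_s$ consist of the targets of $s$ and all dates created by $s$ or its descendants. Define $g_s:U_s\to[0,J]$ to equal $j$ on the level-$j$ dates of $s$. Let it equal $j+\frac12$ on the dates created by a child active at a level-$j$ date, or by that child's descendants. For a leaf, $g_s=0$.

On $U_s$ put $h_s=b_s+c_sg_s$, with constants defined from the roots downward. For a root take $b_s=0$ and $c_s=1$, and set $h_s=-J-1$ outside $U_s$. The sets $U_s$ of the two roots meet only in $\{t_1,t_2,t_3\}$, so (H2) holds.

For the child $r$ of $s$ active at $t$, take $b_r=h_s(t)$ and $c_r=c_s/(4J)$. On $U_r$ the relevant values are
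\[
\begin{array}{c|ccc}
 & t & t^-,\ t^+ & \text{other dates of }U_r\\ \hline
h_r-h_s & 0 & -c_s & \le-c_s/4\\
h_r+h_s-2b_r & 0 & c_s & \le3c_s/4
\end{array}
\]
Outside $U_r$, take $h_r$ so negative that $h_r-h_s<0$ and $h_r+h_s<2b_r$. This gives (H1).

\emph{Step 4: flows.} Fix $B>\max_{s,u}|h_s(u)|$. For a large number $L$ put
\[
m_{su}=k_{su}L^{h_s(u)+B\,\mathrm{depth}(s)},\qquad \mu_{sru}=\phi_{sr}m_{su}m_{ru}.
\]
Here $\phi$ is symmetric, $\phi_{ss}=1$, and $\phi_{sr}=\varrho\,k_{st}L^{-B}$ when $r$ is the child of $s$ active at $t$. All other pairs, including the pair of roots, have $\phi_{sr}=L^{-B(K+2)}$. These flows are positive and symmetric, and $\log\mu\in\FE$.

Let $L\to\infty$, and let $r$ be the child of $s$ active at $t$. By (H1), $\mu_{sru}/\mu_{ssu}$ equals $\varrho$ at $u=t$ and tends to zero at every other date. By the choice of $B$, every other ratio of a foreign flow to a country's domestic sales tends to zero. This includes the flow between a child and its parent, relative to the child's domestic sales.

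Also by (H1), $q_{sr\cdot}$ converges to the distribution with mass $p_\varsigma$ at $t^-$ and $1-p_\varsigma$ at $t^+$. By (H2), for the pair of roots it converges to masses $p,\eta,1-p-\eta$ at $t_1,t_2,t_3$.

A country has at most one active child at each date, so the limiting domestic shares are at least $1/(1+\varrho)>\lambda$. The limiting pre-adoption shares are $p_+$, $p_-$, $p$ or $1$. Both share conditions therefore hold strictly for large $L$.

\emph{Step 5: the limiting system.} Equation \eqref{eq:system} is a square linear system for $x$, and its coefficients converge. In the limit, $x_{st}=0$ if $s$ has no child active at $t$. Otherwise
\begin{equation}\label{eq:limit}
x_{st}=\varrho\Big\{a_\varsigma-\tfrac12(x_{st}-\bar x_s)-\tfrac12(x_{rt}-\bar x_r)\Big\},\qquad a_+=p_+,\quad a_-=-(1-p_-).
\end{equation}
Here $r$ is the active child, and bars denote averages over $t^-$ and $t^+$ with weights $p_\varsigma$ and $1-p_\varsigma$. Order the unknowns from the leaves upward, and within a country from level $J$ downward. The limiting system is then triangular, with diagonal entries $1$ or $1+\varrho/2$. It is nonsingular, so $x$ converges to its solution.

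By induction on $i$, a country $i$ generations above the leaves has one value of $x$ on its positive targets and another on its negative targets. Their difference $R_i$ depends only on $i$, and $R_0=0$. For the induction step, the child's signs give $x_{rt}-\bar x_r=-\varsigma R_i$ in \eqref{eq:limit}. Put $\vartheta=\varrho/(2+\varrho)$. The parent's value $x^{(j)}$ at any level-$j$ date of sign $\varsigma$ then satisfies
\[
x^{(j)}=(1-\vartheta)\,\varrho\,(a_\varsigma+\varsigma R_i/2)+\vartheta\,x^{(j+1)},\qquad x^{(J)}=0 .
\]
Hence $x^{(0)}=\varrho'(a_\varsigma+\varsigma R_i/2)$, where $\varrho'=\varrho(1-\vartheta^J)$. It follows that
\[
R_{i+1}=\varrho'(p_++1-p_-+R_i),\qquad
R_K=(p_++1-p_-)\,\varrho'\,\frac{1-\varrho'^{\,K}}{1-\varrho'}.
\]

\emph{Step 6: a negative weight.} As $J,K\to\infty$, $p_+\uparrow1$ and $p_-\downarrow\pi$, the value $R_K$ tends to $R^*(\varrho)$. It does not depend on $p$ or $\eta$. For the pair of roots $\{s,r\}$, \eqref{eq:system} gives, as $L\to\infty$,
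\[
\tilde D_{srt_2}\to p-(1-\eta)R_K,\qquad \tilde D_{srt_1}\to-(1-p)+\eta R_K .
\]
Since $\sum_uq_{sru}\tilde D_{sru}=0$, the second limit implies
\[
\sum_uq_{sru}\tilde D_{sru}D_{sru}\to p\,(1-p-\eta R_K).
\]
For (a), arrange that $R_K>1$ and take $\eta$ close to $1-p$. The pair weight of the roots is then negative for large $L$. For (b), arrange that $R_K>\pi$, take $p$ close to $\pi$, and take $\eta$ small. The weight on the roots at the treated date $t_2$ is then negative for large $L$.

\emph{Step 7: two periods.} If $\lambda<\sqrt2-1$, choose $\varrho<\rho$ with $\vartheta=\varrho/(2+\varrho)>\sqrt2-1$. Take two chains of countries, each numbered $0,\dots,2K$, with symmetric flows that are equal in the two periods. Country $j$ has domestic sales $L^j$ and a flow of $\varrho L^j$ with country $j+1$ of its chain. All other flows equal $1/L$. Treat the links $\{j,j+1\}$ with $j$ even, and the pair formed by the two countries numbered $0$.

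Domestic shares exceed $\lambda$ for large $L$. As $L\to\infty$, \eqref{eq:two} converges to the nonsingular system $d_{2K}=0$, $d_j=\vartheta(2D_{j,j+1,2}-d_{j+1})$. Its solution has $d_0=2\vartheta(1-\vartheta^{2K})/(1-\vartheta^2)$, which exceeds one for large $K$. The pair of countries numbered $0$ then has negative weight, and Step 1 applies.

\subsection{Proof of Theorem \ref{thm:primitive}}

Here $\sum_{r\ne s}\mu_{srt}\le\frac29\mu_{sst}$. Suppose the conclusion fails. Then $\xi_{sr}=\tp-\tau_{sr}$ is nonzero and has the same sign for all adopting pairs.

For a positive vector $g$, let $\mu_{sr}[g]$ be the vector proportional to $(\mu_{srt}g_t)_t$ that has the same total as $\mu_{sr}=(\mu_{srt})_t$. For a vector $v$ with zero sum, write $N(v)=\frac12\sum_t|v_t|$. This bounds the absolute value of the sum of $v$ over any set of periods. The $\ell_1$ distance between $\mu_{sr}[g]$ and $(\mu_{srt}g_t)_t$ is $|\sum_t\mu_{srt}(g_t-1)|$. The triangle inequality therefore gives
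\begin{equation}\label{eq:tv}
N(\mu_{sr}[g]-\mu_{sr})\le\sum_t\mu_{srt}|g_t-1| .
\end{equation}

Put $m_{st}=(\mu^*_{sst}/\mu_{sst})^{1/2}$. The array $\log(\mu^*/\mu)-\xi D$ is symmetric and lies in $\FE$. By \eqref{eq:cancel} and the first-order condition for $\alpha_{sr}$,
\[
\mu^*_{sr}=\mu_{sr}[m_sm_re^{\xi_{sr}D_{sr}}].
\]
Define
\[
A_s=N(\mu^*_{ss}-\mu_{ss}),\quad B_{sr}=N(\mu^*_{sr}-\mu_{sr}[m_sm_r]),\quad A=\sum_sA_s,\quad B=\sum_s\sum_{r\ne s}B_{sr}.
\]
The factor $e^{\xi_{sr}D_{sr}}$ moves exactly $B_{sr}$ into the treated periods if $\xi_{sr}>0$, and out of them if $\xi_{sr}<0$. Some pair has both treated and untreated periods, so $B>0$.

Let $\psi(y)=\frac12(y^2-1)^++(1-y^2)^+$. Because $\mu^*_{ss}$ and $\mu_{ss}$ have the same total, $\sum_t\mu_{sst}\psi(m_{st})=\frac32A_s$. Hence
\begin{equation}\label{eq:third}
\sum_s\sum_{r\ne s}\sum_t\mu_{srt}\psi(m_{st})\le\tfrac29\cdot\tfrac32A=\tfrac13A .
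\end{equation}
For $y,y'>0$ one has $|yy'-1|\le\psi(y)+\psi(y')$. This follows from $yy'\le(y^2+y'^2)/2$ and $1-yy'\le(1-y)^++(1-y')^+$. In addition, $|y-1|<\psi(y)$ whenever $y\ne1$.

The first-order condition for $D$ says that $\mu^*$ and $\mu$ have the same total over treated cells. The shift $B$ must therefore be offset by the changes $\mu_{sr}[m_sm_r]-\mu_{sr}$. By \eqref{eq:tv}, \eqref{eq:third} and symmetry,
\begin{equation}\label{eq:first}
B\le\sum_s\sum_{r\ne s}\sum_t\mu_{srt}|m_{st}m_{rt}-1|\le\tfrac23A .
\end{equation}
In particular $A>0$, so some $m_{st}\ne1$.

Next let $P_s=\{t:m_{st}>1\}$. The first-order conditions for $\gamma_{st}$ give
\[
A_s=-\sum_{r\ne s}\sum_{t\in P_s}(\mu^*_{srt}-\mu_{srt}).
\]
Write
\[
\mu^*_{sr}-\mu_{sr}=\big(\mu^*_{sr}-\mu_{sr}[m_sm_r]\big)+\big(\mu_{sr}[m_sm_r]-\mu_{sr}[m_r]\big)+\big(\mu_{sr}[m_r]-\mu_{sr}\big).
\]
The middle term has a nonnegative sum over $P_s$, because $m_s$ is larger on $P_s$ than off it. Bound the other two terms by $B_{sr}$ and \eqref{eq:tv}, and sum over $s$:
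\[
A\le B+\sum_s\sum_{r\ne s}\sum_t\mu_{srt}|m_{rt}-1|<B+\tfrac13A .
\]
Thus $B>\frac23A$, which contradicts \eqref{eq:first}.

\subsection{Proof of Theorem \ref{thm:bound}}

Let $\mathcal V$ be the space of symmetric arrays that vanish on domestic cells, modulo those that are constant over time. On $\mathcal V$, the norm $\|\cdot\|$ comes from an inner product $\langle\cdot,\cdot\rangle$. Let $\tilde v$ be the $\omega$-weighted residual of $v$ on $\FE$, and put $Q(v,v')=\sum\omega\tilde v\tilde v'$. The main step is
\begin{equation}\label{eq:sandwich}
\ell\|v\|^2\le Q(v,v)\le\|v\|^2 .
\end{equation}
The upper bound holds because time-constant arrays lie in $\FE$. For the lower bound, \eqref{eq:cancel} gives
\[
\tilde v_{srt}+\tilde v_{rst}-\tilde v_{sst}-\tilde v_{rrt}=2(v_{srt}-c_{sr})
\]
for some constants $c_{sr}$. Use $\omega_{sst}\ge\rho^{-1}\sum_{r\ne s}\bar\omega_{srt}$ and then the Cauchy--Schwarz inequality:
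\begin{align*}
Q(v,v)&\ge\sum_{s<r}\sum_t\Big\{\omega_{srt}\tilde v_{srt}^2+\omega_{rst}\tilde v_{rst}^2+\frac{\bar\omega_{srt}}{\rho}(\tilde v_{sst}^2+\tilde v_{rrt}^2)\Big\}\\
&\ge\sum_{s<r}\sum_t\frac{4(v_{srt}-c_{sr})^2}{1/\omega_{srt}+1/\omega_{rst}+2\rho/\bar\omega_{srt}} .
\end{align*}
The last denominator is at most $2/(\ell\bar\omega_{srt})$, which proves \eqref{eq:sandwich}.

Write $Q(v,v')=\langle Gv,v'\rangle$, where $G$ is self-adjoint with eigenvalues in $[\ell,1]$. Let $\|v\|=1$ and $y=Q(v,v)$. Since $(G-\ell)(1-G)$ is positive semidefinite,
\begin{equation}\label{eq:kant}
\|Gv\|^2\le(1+\ell)y-\ell\le\frac{(1+\ell)^2}{4\ell}\,y^2 .
\end{equation}
The component of $Gv$ orthogonal to $v$ therefore has norm at most $y(1-\ell)/(2\sqrt\ell)$. For any $v\ne0$ and $v'\perp v$, it follows that
\begin{equation}\label{eq:angle}
\frac{|Q(v,v')|}{Q(v,v)}\le\frac{1-\ell}{2\sqrt\ell}\,\frac{\|v'\|}{\|v\|}.
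\end{equation}

By Lemma \ref{lem:wls}, $\tp=Q(D,\tau D)/Q(D,D)$, whereas $\bar\tau=\langle D,\tau D\rangle/\|D\|^2$. The first claim is \eqref{eq:angle} with $v=D$ and $v'=(\tau-\bar\tau)D$. For the second, let $v'_{srt}=\mathrm{sign}(w_{sr})D_{srt}$, so that $\|v'\|\le\|D\|$. By \eqref{eq:kant},
\[
\sum_{s<r}|w_{sr}|=\frac{Q(D,v')}{Q(D,D)}\le\frac{1+\ell}{2\sqrt\ell}.
\]
Subtracting $\sum_{s<r}w_{sr}=1$ and halving gives the claim.

For sharpness, take $T=2$ and two disjoint treated pairs, with symmetric untreated flows that are constant over time. The first pair has flow $1$ and domestic shares tending to $\lambda$ from above. The second has flow $\lambda$ and domestic shares tending to one. Let the other foreign flows and the effects tend to zero, and let $\Delta\ne0$ be the difference between the two effects. By \eqref{eq:two}, $\kappa$ tends to $\lambda$ for the first pair and to $1$ for the second, so both PPML weights tend to $1/2$. The weights in $\bar\tau$ tend to $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Hence
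\[
\frac{|\tp-\bar\tau|}{|\Delta|}\to\frac{1-\lambda}{2(1+\lambda)},\qquad \frac{\sigma}{|\Delta|}\to\frac{\sqrt\lambda}{1+\lambda},
\]
and the ratio of these limits is $(1-\lambda)/(2\sqrt\lambda)$.

Finally, consider \eqref{eq:several}. As in Lemma \ref{lem:wls}, the first-order conditions give $Q(v,z-Xb^P)=0$ for every $v$ in the span of $X$. Take $v=X(b^P-\bar b)$ and $v'=z-X\bar b$. Then $v'\perp v$ and $Q(v,v')=Q(v,v)$. If $v\ne0$, \eqref{eq:angle} gives \eqref{eq:several}; otherwise there is nothing to prove.

\subsection{Proof of Proposition \ref{prop:examples} and equation \eqref{eq:ring}}

Let $f_{sr}=\mu^*_{sr2}-\mu_{sr2}$, which also equals $\mu_{sr1}-\mu^*_{sr1}$. By the first-order conditions, $f$ has zero row sums, zero column sums and zero sum over treated cells. Moreover $|f_{sr}|\le\mu_{sr1}+\mu_{sr2}$. Thus $f$ is bounded, and every limit point is supported on the flows that are held fixed.

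In (i), $f$ is symmetric. A symmetric matrix on the ring with zero row sums is a multiple of the matrix $c$ that alternates between $1$ and $-1$ around the ring, with $c_{12}=1$. In (ii), the first column and the third row force $f_{11}=f_{33}=0$ at a limit point. The limit is then a multiple of the matrix $c$ with $c_{12}=c_{23}=1$, $c_{13}=c_{22}=-1$ and zeros elsewhere.

In both cases $\sum c_{sr}D_{sr2}\ne0$, so the multiple is zero. Hence $\mu^*\to\mu$ on the support of $c$. Since $c$ has zero row and column sums,
\[
\tp=\frac{\sum c_{sr}\log(\mu^*_{sr2}/\mu^*_{sr1})}{\sum c_{sr}D_{sr2}}\longrightarrow\frac{\sum c_{sr}\tau_{sr}D_{sr2}}{\sum c_{sr}D_{sr2}},
\]
which is the stated limit.

For \eqref{eq:ring}, put $\theta=(1-\lambda)/(1+\lambda)<1$. The limit of \eqref{eq:two} is a contraction, so it has a unique solution. By reflection, $d_2=d_3$, $d_1=d_4$ and $d_5=d_6$, with
\[
d_2=\theta\Big(2-\frac{d_1+d_2}2\Big),\qquad d_1=\theta\Big(1-\frac{d_2+d_6}2\Big),\qquad d_6=-\theta\,\frac{d_1+d_6}2 .
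\]
The solution is
\[
d_1=\frac{1-\lambda}2,\qquad d_2=\frac{(1-\lambda)(7+\lambda)}{2(3+\lambda)},\qquad d_6=-\frac{(1-\lambda)^2}{2(3+\lambda)}.
\]
The weights $w_{12}=w_{34}$ and $w_{23}$ are proportional to $1-(d_1+d_2)/2$ and $1-d_2$, and the weights on non-neighbors vanish. Normalizing gives \eqref{eq:ring}.

\end{document}
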